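# Minimax Estimation for Functional Single Index Models with Nonsmooth Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the slope function in a functional single index model whose unknown link is only assumed to be measurable, nonconstant and of at most linear growth. The predictor need not be Gaussian. We assume polynomial decay of the eigenvalues and slope coefficients, moment bounds, nondegeneracy and identifiability. We also assume that the first principal component has a separated eigenvalue, enters the index, and has a Lipschitz conditional density given the others. An explicit multiscale estimator then attains the minimax rates of the functional linear model. If the $L^2$ modulus of continuity of the link has exact order $y^\gamma$, with $1/2\le\gamma<1$, the rates are polynomially faster. They are faster again when the roughness is concentrated, as at a jump or a cusp. We prove matching lower bounds, with no logarithmic gap. The faster rates stop improving once the slope is sufficiently smooth, because the eigenfunctions are unknown. The tuning of the estimator depends on the parameters of the model class.

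*Key words and phrases:* Discontinuous link, functional data analysis, functional principal component analysis, minimax rate, nonregular estimation, single index model.

## 1. Introduction

Convergence rates in the functional linear model are well understood (Cai and Hall (2006); Hall and Horowitz (2007); Cai and Yuan (2012)). Suppose that the covariance eigenvalues decay like $j^{-\alpha_0}$ and the slope coefficients like $j^{-\alpha_1}$. The minimax rates for the squared estimation and prediction errors are then

$$
n^{-(2\alpha_1-1)/(\alpha_0+2\alpha_1)}\quad\text{and}\quad n^{-(\alpha_0+2\alpha_1-1)/(\alpha_0+2\alpha_1)}. \tag{1.1}
$$

The single index model applies an unknown link to the linear predictor. Chen, Hall and Müller (2011) obtained polynomial rates for it. Theorem 1 of Huang and Wang (2022), our starting point, shows that a system of kernel estimating equations has a root attaining (1.1) when the link has two bounded continuous derivatives. Smoothness of the link can be avoided for special designs. Balasubramanian, Müller and Sriperumbudur (2022) obtain linear-model rates for Gaussian predictors when the average derivative of the link is nonzero. Chen et al. (2023) obtain the first rate in (1.1) by sliced inverse regression, under linearity, coverage and sliced stability conditions. Two questions remain. Can (1.1) be attained for an arbitrary link without such linear structure in the design? Is (1.1) the right benchmark when the link is not smooth?

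We answer both under conditions (C1)–(C5) of Section 3. The rates (1.1) are attained for every nonconstant measurable link of at most linear growth. For links with roughness exponent $\gamma\in[1/2,1)$ they are suboptimal, and we find the minimax rates. For example, if the link has bounded variation and a jump, the minimax rate for the squared $L^2$ error of the slope is

$$
\max\left\{n^{-2(2\alpha_1-1)/(\alpha_0+2\alpha_1+1)},\ n^{-3\alpha_0/(2\alpha_0+1)}\right\}. \tag{1.2}
$$

The second term is the cost of not knowing the eigenfunctions. It dominates when $\alpha_1>(3\alpha_0+1)/2$, and has no counterpart in (1.1).

Our bounds concern a specified estimator, so no root has to be selected. They require $\alpha_1>(\alpha_0+1)/2$ instead of $\alpha_1>\alpha_0/2+1$, and only one eigenvalue gap. The errors may be heteroscedastic, with only two moments. In return, we need a conditional density for one score, moment bounds for all projections, a pointwise nondegeneracy condition and global identifiability. Our design conditions and those of Huang and Wang (2022) are therefore not nested. Like their procedure, ours is not adaptive.

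Fast rates caused by singularities are classical in parametric models (Ibragimov and Has'minskii (1981)). Mukherjee, Banerjee and Ritov (2021) treat a two-valued link in growing dimension. Koike (2016) finds the rate $n^{-3/4}$ for a lag between noisy Brownian paths, which corresponds to the effective sample size $n^{3/2}$ in our case (b) with $\gamma=1/2$. Saidi and Kuchibhotla (2026) allow links of locally bounded variation in a finite-dimensional generalized index model, at a nonparametric rate.

The main difficulty is that the link cannot be differentiated. We smooth it at a scale $h$, and show that the estimating function is nearly linear while the index error is small compared with $h$. We then reduce the error and the bandwidth together. A second difficulty is that the approximation by empirical eigenfunctions must be controlled below the level $1/n$.

Several devices are borrowed. Iterative refinement follows the ideas of Hristache, Juditsky and Spokoiny (2001) and Balcan, Broder and Zhang (2007). We use pairwise differencing as in Ahn and Powell (1993), and the median of means of Nemirovsky and Yudin (1983). A conditional density for one regressor is familiar from Manski (1985).

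Section 2 describes the estimator, and Section 3 states the results. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1. Model, link classes and FPCA approximation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in L^2(\mathcal I)$ has mean $\mu$ and covariance operator $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and its eigenfunctions $\phi_j$ form an orthonormal basis. Write $\langle v,v'\rangle_\Sigma=\langle\Sigma v,v'\rangle$, so that $\|v\|_\Sigma^2=\operatorname{Var}\langle X,v\rangle$. The model is

$$
Y=\eta(U)+e,\qquad U=\langle X-\mu,\theta_0\rangle,\qquad \theta_0=\beta_0/\|\beta_0\|_\Sigma,
$$

where $\beta_0=\sum_j b_{0j}\phi_j$ and $\|\beta_0\|=1$. Standardizing the index only rescales the argument of the unknown link. The slope is estimated up to sign.

Fix constants $0<c_0\le1\le C_0$ and intervals $J_0=[-L_0,L_0]$ and $J=[-L,L]$, with $0<L_0<L$. Let $\|\cdot\|_A$ be the $L^2(A)$ norm, and put

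$$
\nabla_y\eta=\eta(\cdot+y)-\eta(\cdot-y),\qquad 
\omega(y)^2=\sup_{|z|\le y}\int\{\eta(u+z)-\eta(u)\}^2\exp(-|u|)\,du .
$$

We consider measurable links satisfying $|\eta(u)|\le C_0(1+|u|)$ and

$$
\|\nabla_y\eta\|_{J_0}\ge c_0y^\gamma,\qquad \omega(y)\le\bar\omega(y),\qquad 0<y\le c_0. \tag{2.1}
$$

There are three cases.

**(a) Arbitrary links.** Here $\gamma=1$, and $\bar\omega$ is any fixed nondecreasing function with $\bar\omega(0+)=0$.

**(b) Rough links.** Here $1/2\le\gamma<1$ and $\bar\omega(y)=C_0y^\gamma$.

**(c) Links with concentrated roughness.** This is case (b) with an additional requirement. For each $y$, the first inequality in (2.1) holds on some subinterval of $J_0$ of length $y$.

Every measurable link of at most linear growth that is not almost everywhere constant falls under (a), for suitable constants; see Section S4. Weierstrass functions of exponent $\gamma$ fall under (b). The link $\operatorname{sign}(u)\min(|u|^{\gamma-1/2},1)$ falls under (c).

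Set $\nu=\alpha_0+2\alpha_1-1$ and $N=n^{3/(2\gamma+1)}$. In cases (a) and (b), define

$$
p_n=\max\left\{N^{1/(\nu+1)},\ (N/n)^{1/(2\alpha_0)}\right\},\qquad r_n^2=p_n/N. \tag{2.2}
$$

In case (c), define

$$
p_n=\max\left\{n^{1/(1+\gamma\nu)},\ n^{(1-\gamma)/\{1+\gamma(2\alpha_0-1)\}}\right\},\qquad r_n^2=(p_n/n)^{1/\gamma}. \tag{2.3}
$$

For the functional principal component analysis (FPCA), we compute the sample mean $\hat\mu$ and covariance $\hat\Sigma$ from the first $\lfloor n/4\rfloor$ curves. Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of $\hat\Sigma$. Put $p=\lceil p_n\rceil$ and $V=\operatorname{span}(\hat\phi_1,\dots,\hat\phi_p)$.

### 2.2. The kernel estimator for the smoothed derivative

Let $K$ be an even $C^2$ probability density supported on $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$, and let $K_h'$ be its derivative. For a current value $\theta\in V$, write $S_i=\langle X_i-\hat\mu,\theta\rangle$. Given bandwidths $h\le h_0$ and $m$ disjoint pairs $(i,i')$ of observations, form

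$$
\zeta_i(u)=(Y_i-Y_{i'})K_h'(u-S_i)K_{h_0}(u-S_{i'}),\qquad u\in J.
$$

In cases (a) and (b), let $\hat g$ be the average of the $\zeta_i$, and let $A=J$. In case (c), form $B=2\lceil\log_2n\rceil+1$ blocks of $\lfloor m/B\rfloor$ pairs, and let $\hat g$ be the pointwise median of the block averages. In this case $A\subset J$ is an interval of length $h$ maximizing $\|\hat g\|_A$. In all cases, put

$$
g=\hat g\,1_A,\qquad \psi=K_h*g. \tag{2.4}
$$

### 2.3. The estimating function for the slope

From $m$ further observations, compute

$$
\hat G(v)=\frac1{m(m-1)}\sum_{i\ne j}K_{1/m}(S_i-S_j)\,\psi(S_i)\,Y_i\,\langle X_i-X_j,v\rangle .
$$

The update direction is

$$
\hat v\in\arg\max\{\hat G(v):v\in V,\ \|v\|_{\hat\Sigma}=1\}. \tag{2.5}
$$

It is obtained by normalizing $\sum_{j\le p}\hat\lambda_j^{-1}\hat G(\hat\phi_j)\hat\phi_j$.

### 2.4. Algorithm

The tuning constants are $\tau,h_0\in(0,1)$, an integer $p_0$, and a finite set $\mathcal G$ of bounded Lipschitz functions. None depends on $n$. Let $\rho=1-\tau^2$, $k_n=\lceil\log r_n/\log\rho\rceil$, and

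$$
\delta_k=h_0^2\rho^k,\qquad h_k=h_0\rho^{\vartheta k},\qquad m_k=\left\lfloor\frac{n}{10(k_n-k)^2}\right\rfloor .
$$

Here $\vartheta=0$ in case (a) and $\vartheta=1$ in case (c). In case (b), $\vartheta$ solves $r_n^\vartheta=n^{-1/(2\gamma+1)}$.

**Algorithm 1**

*Step 1.* Take a finite $p_0^{-1}$-net of the unit sphere of $\mathbb R^{p_0}$. Each net point $a$ with $|a_1|\ge c_0/2$ gives a candidate $\theta=\sum_{j\le p_0}a_j\hat\lambda_j^{-1/2}\hat\phi_j$. On the next $\lfloor n/4\rfloor$ observations, minimize $\sum_i\{Y_i-\bar\eta(\langle X_i-\hat\mu,\theta\rangle)\}^2$ over these candidates and $\bar\eta\in\mathcal G$. Call the selected candidate $\theta^{(0)}$.

*Step 2.* For $k=0,\dots,k_n-1$, compute (2.4) and (2.5) from $3m_k$ unused observations, with $(\theta,h,m)=(\theta^{(k)},h_k,m_k)$. Set $\theta^{(k+1)}=\theta^{(k)}+\tau\delta_k\hat v$.

*Step 3.* Return $\hat\beta=\theta^{(k_n)}/\|\theta^{(k_n)}\|$.

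There are enough observations, since $3\sum_km_k<n/2$. The search in Step 1 has fixed size, and Step 2 has $O(\log n)$ iterations.

## 3. Theoretical Properties

We begin with the conditions needed for the FPCA approximation.

**(C1)** (i) $c_0j^{-\alpha_0}\le\lambda_j\le C_0j^{-\alpha_0}$, with $\alpha_0>1$, and $\lambda_1-\lambda_2\ge c_0$.

(ii) $|b_{0j}|\le C_0j^{-\alpha_1}$, with $\alpha_1>(\alpha_0+1)/2$, and $|b_{01}|\ge c_0$.

(iii) $E\langle X-\mu,v\rangle^8\le C_0\|v\|_\Sigma^8$ for all $v$.

Since $\nu>2\alpha_0>2$, definitions (2.2) and (2.3) give

$$
r_n^2=\max\{p_n^{-\nu},\ p_n^{1-2\alpha_0}/n\},\qquad p_n=o(n^{1/(2\gamma+1)}),\qquad p_n^{\alpha_0}r_n\le1. \tag{3.1}
$$

In particular, $p^2/n\to0$, and in case (b) $\vartheta$ is a constant in $(0,1)$. Below, $c$ and $C$ denote positive constants depending only on the model class and $K$. Let $Q$ be the orthogonal projection of $L^2(\mathcal I)$ onto $V^\perp$.

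**Lemma 1.** *Assume (C1), and let $p\ge1$ be any sequence with $p^2/n\to0$. Uniformly over nonzero $v\in V$,*

$$
\|v\|_{\hat\Sigma}/\|v\|_\Sigma=1+o_p(1),\qquad \langle\hat\mu-\mu,v\rangle/\|v\|_\Sigma=o_p(1).
$$

*With probability tending to one, $\|v\|^2\le Cp^{\alpha_0}\|v\|_\Sigma^2$ on $V$, and $\|v\|_\Sigma^2\le Cp^{-\alpha_0}\|v\|^2$ on $V^\perp$. Moreover,*

$$
\|Q\beta_0\|^2\le Cp^{1-2\alpha_1}+O_p(p^{1-\alpha_0}/n).
$$

Let $W=X-\mu-\langle X-\mu,\phi_1\rangle\phi_1$, and let $W'$ be an independent copy. Put $d(\theta)=\min_t\|\theta-t\theta_0\|_\Sigma$. The remaining conditions are as follows.

**(C2)** Given $W$, the index $U$ has a density $q_W$. Its supremum and Lipschitz constant are at most $\Lambda(W)$, where $E\Lambda(W)^8\le C_0$.

**(C3)** For $u\in J$ and $v\perp\phi_1$,
$$\tfrac12E\{\langle W-W',v\rangle^2q_W(u)q_{W'}(u)\}\ge c_0\|v\|_\Sigma^2 .$$

**(C4)** There is a positive function $\iota$ with the following property. If $\|\theta\|_\Sigma=1$, $|\langle\theta,\phi_1\rangle|\ge\epsilon$ and $d(\theta)\ge\epsilon>0$, then $E\{\eta(U)-\bar\eta(\langle X,\theta\rangle)\}^2\ge\iota(\epsilon)$ for every measurable $\bar\eta$.

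**(C5)** $E(e\mid X)=0$ and $E(e^2\mid X)\le C_0$.

The left side of (C3) equals $\operatorname{Var}(\langle X,v\rangle\mid U=u)$ times the squared density of $U$. This condition plays the role of (A8) in Huang and Wang (2022). Condition (C4) is used only in Step 1.

Condition (C2) concerns only the first score given the others. Together with (C1)(iii), it holds for Gaussian processes. Both also hold for independent scores with bounded standardized eighth moments, if the first score has a Lipschitz density. The other scores may be discrete.

Some restriction of this kind is needed for arbitrary links. If the scores are $\pm j^{-\alpha_0/2}$, the index with coefficients $3^{-j}$ determines $X$. Every regression function is then a measurable function of that one index.

Let $\mathcal P$ be the class of laws satisfying (C1)–(C5) and one of (a)–(c), with all constants and the functions $\bar\omega$ and $\iota$ fixed. All statements in probability are uniform over $\mathcal P$.

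**Lemma 2.** *For every $\delta>0$, there are $p_0$ and $\mathcal G$, depending only on $\delta$ and $\mathcal P$, such that $P(\min_\pm\|\theta^{(0)}\pm\theta_0\|_\Sigma\le\delta)\to1$.*

**Theorem 1.** *In each of the cases (a)–(c), there are tuning constants depending only on $\mathcal P$ and $K$ such that, for a random sign $s$,*

$$
\|s\hat\beta-\beta_0\|^2=O_p(p_n^{\alpha_0}r_n^2),\qquad \|s\hat\beta-\beta_0\|_\Sigma^2=O_p(r_n^2).
$$

*Consequently, with $E_X$ denoting expectation over a new curve,*

$$
E_X\{\langle X-\hat\mu,s\hat\beta\rangle-\langle X-\mu,\beta_0\rangle\}^2=O_p(r_n^2+n^{-1}).
$$

In case (a), these are the rates (1.1). Thus both rates in Theorem 1 of Huang and Wang (2022) hold without even continuity of the link. In cases (b) and (c), the rates are polynomially faster. The term $n^{-1}$ comes only from centering the index.

For a fixed law, (C3) and (C4) often hold automatically.

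**Corollary 1.** *Assume (C1), (C2) and (C5), and let $\eta$ be measurable with at most linear growth. Suppose that one of the following holds:*

*(i) $X$ is Gaussian, and $\eta$ is not almost everywhere constant;*

*(ii) almost surely $q_W>0$ on $\mathbb R$, and $\eta$ is not almost everywhere equal to a constant or periodic function.*

*Then Algorithm 1, suitably tuned, attains (1.1). If $\eta$ is also the sum of a Lipschitz function and a function of bounded variation with a jump, it can be tuned to attain (1.2).*

The next theorem shows that the estimation rates in Theorem 1 are optimal in both norms.

**Theorem 2.** *Let $c_0$ be sufficiently small and $C_0$ sufficiently large. Suppose that $\iota(\epsilon)\le c_0\epsilon^2$ and, in case (a), that $\bar\omega(y)\ge C_0y$. In each of the cases (a)–(c), there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P}
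P\left(\min_\pm\|\tilde\beta\pm\beta_0\|^2\ge cp_n^{\alpha_0}r_n^2,\ \ \min_\pm\|\tilde\beta\pm\beta_0\|_\Sigma^2\ge cr_n^2\right)\ge\frac12 .
$$

*In cases (a) and (c), this remains true for any fixed, known link of that type which is the sum of a Lipschitz function and a function $\eta_1$ satisfying $\|\eta_1(\cdot+y)-\eta_1\|_{\mathbb R}\le C|y|^\gamma$ for all $y$. The constants may then depend on the link.*

For illustration, take $\alpha_0=3/2$ and $\alpha_1=2$. The squared $L^2$ rate is $n^{-6/11}$ in case (a). With $\gamma=1/2$, it is $n^{-9/11}$ in case (b) and $n^{-12/13}$ in case (c).

The rates cease to depend on $\alpha_1$ when $\nu+1\ge3\alpha_0/(1-\gamma)$ in case (b), and when $\nu\ge2\alpha_0/(1-\gamma)$ in case (c). In these ranges, the lower bound already holds for laws whose slope is exactly the unknown first eigenfunction.

## Supplementary Material

### S1. Proofs of Lemmas 1 and 2

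**Proof of Lemma 1.** Put $\lambda=\lambda_p$, $R=(\Sigma+\lambda)^{-1/2}$ and $\Xi=\hat\Sigma-\Sigma$. By (C1) and Minkowski's inequality,

$$
E\|R(X-\mu)\|^4\le C\Big\{\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\Big\}^2\le Cp^2 .
$$

The operator $\Xi$ is a centered sample average minus $(\hat\mu-\mu)\otimes(\hat\mu-\mu)$. Hence, for deterministic $v$,

$$
E\|R(\hat\mu-\mu)\|^2\le\frac{Cp}{n},\qquad E\|R\Xi R\|_{\rm HS}\le\frac{Cp}{\sqrt n},\qquad E\|R\Xi v\|\le C\sqrt{\frac pn}\,\|v\|_\Sigma. \tag{S.1}
$$

Thus $\epsilon_n=\|R\Xi R\|=o_p(1)$, and for all $v$,

$$
\big|\|v\|_{\hat\Sigma}^2-\|v\|_\Sigma^2\big|\le\epsilon_n(\|v\|_\Sigma^2+\lambda\|v\|^2). \tag{S.2}
$$

Work on the event $\epsilon_n\le1/4$. The min–max principle gives $\hat\lambda_p\ge\lambda/2$ and $\hat\lambda_{p+1}\le3\lambda/2$. On $V$ we therefore have $\lambda\|v\|^2\le2\|v\|_{\hat\Sigma}^2$. With (S.2) and the first bound in (S.1), this proves all the assertions about $V$. On $V^\perp$, (S.2) gives $\|v\|_\Sigma^2\le3\lambda\|v\|^2$. In particular, $\|QR^{-1}\|\le2\lambda^{1/2}$.

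Let $\beta'=\sum_{j:\lambda_j\ge3\lambda}b_{0j}\phi_j$. The omitted indices exceed $cp$, so $\|\beta_0-\beta'\|^2\le Cp^{1-2\alpha_1}$. Put $T=\hat\Sigma Q$, so that $\|T\|\le3\lambda/2$. Iterating the identity $Q\Sigma=TQ-Q\Xi$ gives

$$
Q\beta'=-\sum_{l\ge0}T^lQ\,\Xi\,\Sigma^{-l-1}\beta',
$$

because the remainder $T^lQ\Sigma^{-l}\beta'$ has norm at most $2^{-l}$. It follows that

$$
\|Q\beta'\|\le2\lambda^{1/2}\sum_{l\ge0}(3\lambda/2)^l\|R\Xi\Sigma^{-l-1}\beta'\| .
$$

Since $\sum_jb_{0j}^2/\lambda_j\le C$, we have $\|\Sigma^{-l-1}\beta'\|_\Sigma\le C(3\lambda)^{-l}$. By (S.1), the right side has expectation at most $C(\lambda p/n)^{1/2}$. ∎

**Proof of Lemma 2.** Fix $\epsilon>0$. By (2.1) and the Kolmogorov–Riesz theorem, the links form a totally bounded subset of $L^2[-M,M]$ for each $M$. The index has a bounded density and a bounded eighth moment, and the links grow at most linearly. We can therefore choose $\mathcal G$ so that every law in $\mathcal P$ has some $\bar\eta\in\mathcal G$ with $E\{\eta(U)-\bar\eta(U)\}^2\le\epsilon$.

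The first eigenvalue gap gives $\hat\lambda_1-\lambda_1=o_p(1)$ and $\min_\pm\|\hat\phi_1\pm\phi_1\|=o_p(1)$. Also, $\lambda_1^{1/2}|\langle\theta_0,\phi_1\rangle|\ge|b_{01}|\ge c_0$. Apply Lemma 1 with the fixed dimension $p_0$, taken large. With probability tending to one, some candidate is within $C/p_0$ of $\theta_0$ in $\|\cdot\|_\Sigma$. Since $\mathcal G$ is a finite set of Lipschitz functions, for large $p_0$ some candidate pair has excess risk

$$
E_X\{\eta(U)-\bar\eta(\langle X-\hat\mu,\theta\rangle)\}^2\le4\epsilon .
$$

After $e_i^2$ is subtracted, the summands of the least squares criterion have bounded variances. The number of candidate pairs is fixed. By Chebyshev's inequality, the selected pair has excess risk at most $5\epsilon$ with probability tending to one.

Every candidate satisfies $\|\theta\|_\Sigma=1+o_p(1)$ and $|\langle\theta,\phi_1\rangle|\ge2c'-o_p(1)$, where $c'=c_0/(4C_0^{1/2})$. Choose $\epsilon$ with $5\epsilon<\iota(\min\{c',\delta/4\})$. Then (C4) gives $d(\theta^{(0)}/\|\theta^{(0)}\|_\Sigma)<\delta/4$, which proves the lemma. ∎

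### S2. Analysis of one iteration

We write $\varepsilon_0$ for quantities that depend only on $\mathcal P$, $K$ and $h_0$, and tend to zero as $h_0\to0$. Constants $c,C$ do not depend on $h_0$ or $\tau$. Constants $C'$ may depend on both.

Condition on all data used before iteration $k$, and drop the index $k$. Note that $\delta\le h_0h$. Put $t^*=\langle\theta,\theta_0\rangle_\Sigma$ and $w=\theta-t^*\theta_0$, so that $\|w\|_\Sigma=d(\theta)$.

**Lemma S1.** *There is $c_1\in(0,1]$, depending only on $\mathcal P$ and $K$, such that the following holds for all sufficiently small $h_0$ and large $n$. Suppose that $\theta\in V$ and*

$$
\|\theta-\theta_0\|_\Sigma\le h_0,\quad |\langle\hat\mu-\mu,\theta\rangle|\le h_0,\quad \|Q\theta_0\|_\Sigma\le h_0\delta,\quad \delta/2\le d(\theta)\le\delta .
$$

*Suppose also that $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\hat\Sigma}$ differ on $V$ by a factor of at most $1+h_0$. Then $\langle\hat v,w\rangle_\Sigma\le-c_1\delta$, except with conditional probability at most*

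$$
\frac{C'p}{m\delta^2h^{2\gamma-2}}+
\begin{cases}C'/(mh^{2\gamma+1})&\text{in cases (a) and (b)},\\ C'\log n/(mh^{2\gamma})&\text{in case (c)}.\end{cases} \tag{S.3}
$$

**Proof.** Several expectations below involve products of $\Lambda(W)$, $\Lambda(W')$ and linear functionals of $W$ or $W'$. Each has at most eight factors, and is bounded using Hölder's inequality, (C1)(iii) and (C2).

*Step 1: local coordinates.* Put

$$
t=\frac{\langle\theta,\phi_1\rangle}{\langle\theta_0,\phi_1\rangle},\quad \Delta=t\theta_0-\theta,\quad D=\langle W,\Delta\rangle,\quad s_0=\langle\mu-\hat\mu,\theta\rangle,\quad \tilde\eta(s)=\eta\Big(\frac{s-s_0}{t}\Big).
$$

Then $|t-1|+|t^*-1|\le Ch_0$, $\Delta\perp\phi_1$, and $Y=\tilde\eta(S+D)+e$.

For any $v$, define $v^\circ=v-\theta\langle v,\phi_1\rangle/\langle\theta,\phi_1\rangle$. Then $v^\circ\perp\phi_1$ and $\|v^\circ\|_\Sigma\le C\|v\|_\Sigma$. Since $\theta^\circ=0$ and $\theta_0^\circ=\Delta/t$,

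$$
w^\circ=-(t^*/t)\Delta,\qquad \delta/2\le\|\Delta\|_\Sigma\le C\delta. \tag{S.4}
$$

Given $W$, the density of $S$ is $\tilde q_W(s)=t^{-1}q_W\{(s+D-s_0)/t\}$. Its supremum and Lipschitz constant are at most $2\Lambda(W)$. Let $f=E\tilde q_W$ and $f_0=K_{h_0}*f$. For $v,v'\perp\phi_1$, define

$$
\Gamma_u(v,v')=\tfrac12E\{\langle W-W',v\rangle\langle W-W',v'\rangle\tilde q_W(u)\tilde q_{W'}(u)\}.
$$

On $J$ we have $|\tilde q_W-q_W|\le C\Lambda(W)(h_0+|D|)$. Thus (C3) gives, for small $h_0$,

$$
c\|v\|_\Sigma^2\le\Gamma_u(v,v)\le f(u)E\{\langle W,v\rangle^2\tilde q_W(u)\}\le Cf(u)\|v\|_\Sigma^2,\qquad u\in J. \tag{S.5}
$$

As $f$ is bounded and Lipschitz, both $f$ and $f_0$ lie in $[c,C]$ on $J$.

*Step 2: the size of the signal.* Put $F=K_h'*\tilde\eta$, $I_h=h^{\gamma-1}\ge1$, and

$$
\Omega(h)=\sup_{z\in\mathbb R}\frac{\|\tilde\eta(\cdot+z)-\tilde\eta\|_J}{1+|z|/h}.
$$

The numerator is at most $C\bar\omega(2|z|)$ for $|z|\le c_0/2$, and at most $C(1+|z|)$ for all $z$. Hence $\Omega(h)\le Ch^\gamma$ in cases (b) and (c). In case (a), $h=h_0$, and splitting at $|z|=h_0^{1/2}$ gives $\Omega(h_0)\le C\bar\omega(2h_0^{1/2})+Ch_0^{1/2}$. Since $\delta\le h_0h$, in every case

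$$
\Omega(h)(1+\delta/h^2)+\Omega(h_0)\le\varepsilon_0I_h. \tag{S.6}
$$

Let $\|\cdot\|_*=\|\cdot\|_J$ in cases (a) and (b). In case (c), let $\|\cdot\|_*$ be the supremum of the $L^2$ norms over subintervals of $J$ of length $h$. We claim that

$$
\|F\|_*\ge cI_h. \tag{S.7}
$$

Let $A_y$ be $J_0$ in cases (a) and (b), and the subinterval of length $y$ in case (c). For small $y$ and $h_0$, the interval $A^+=tA_y+s_0+[-ty,ty]$ lies in $J$. We have $\|\tilde\eta-K_h*\tilde\eta\|_J\le2\Omega(h)$ and $(K_h*\tilde\eta)'=F$. Therefore

$$
t^{1/2}c_0y^\gamma\le\|\nabla_{ty}\tilde\eta\|_{tA_y+s_0}\le4\Omega(h)+2ty\|F\|_{A^+}.
$$

In case (a), take $y$ to be a small constant. In cases (b) and (c), take $y=Mh$, with $M$ a large constant. Once $h_0$ is small, $4\Omega(h)$ is at most half of the left side. In case (c), $A^+$ is covered by at most $7M$ subintervals of $J$ of length $h$. This proves (S.7).

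*Step 3: linearization.* If $|k(u,s)|\le Ch^{-1}1\{|u-s|\le h\}$, Minkowski's inequality gives

$$
\Big\|\int k(\cdot,s)\{\tilde\eta(s+z)-\tilde\eta(\cdot)\}\,ds\Big\|_J\le C\Omega(h)(1+|z|/h). \tag{S.8}
$$

Both $K_h'$ and $K_h''$ integrate to zero. Hence $h\|F(\cdot+z)\|_J$ and $h^2\|F'(\cdot+z)\|_J$ obey the bound in (S.8). Using the first for $|z|>h$ and the second for $|z|\le h$, we get

$$
\|F(\cdot+z)-F\|_J\le C\Omega(h)|z|/h^2 .
$$

Let $a$ be a function whose supremum norm and Lipschitz constant are at most one. Applying (S.8) to $k(u,s)=K_h'(u-s)\{a(s)-a(u)\}$ now yields

$$
\Big\|\int K_h'(\cdot-s)a(s)\{\tilde\eta(s+z)-\tilde\eta(\cdot)\}\,ds-aF\Big\|_J\le C\Omega(h)(1+|z|/h^2). \tag{S.9}
$$

Define $T_z(u)=\int K_h(u-s)a(s)\tilde\eta(s+z)\,ds$. A change of variable shows that $T_z(u)$ is locally Lipschitz in $z$, with

$$
\partial_zT_z(u)=\int\{K_h'(u-s)a(s)-K_h(u-s)a'(s)\}\,\tilde\eta(s+z)\,ds .
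$$

The expression in braces integrates to zero, so we may subtract $\tilde\eta(u)$ from $\tilde\eta(s+z)$. Applying (S.8) and (S.9), and integrating in $z$, gives

$$
\|T_z-T_0-zaF\|_J\le C\Omega(h)|z|(1+|z|/h^2). \tag{S.10}
$$

*Step 4: the derivative estimator.* The mean $\bar g=E\zeta_i$ satisfies

$$
\bar g(u)=f_0(u)E[\{Y-\tilde\eta(u)\}K_h'(u-S)]-(K_h'*f)(u)\,E[\{Y-\tilde\eta(u)\}K_{h_0}(u-S)] .
$$

Condition on $W$ in both expectations. Apply (S.9), with $a$ proportional to $\tilde q_W$ and $z=D$, to the first. Apply (S.8), at bandwidth $h_0$, to the second. Since $|K_h'*f|\le C$, (S.6) gives $\|\bar g-f_0fF\|_J\le\varepsilon_0I_h$.

When $S$ lies within distance one of $J$, we have $E(Y^2\mid X)\le C(1+D^2)$. Thus $E\zeta_i(u)^2\le C'h^{-3}$ on $J$. Put $\xi=\hat g-\bar g$. In cases (a) and (b), it follows that $E\|\xi\|_*^2\le C'/(mh^3)$.

In case (c), each block average has variance at most $\sigma^2=C'B/(mh^3)$. A deviation of the median requires at least half of the blocks to deviate. Hence $P\{|\xi(u)|>x\sigma\}\le2^Bx^{-B}$ for $x\ge1$, and so

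$$
E[\xi(u)^21\{|\xi(u)|>4\sigma\}]\le C\sigma^22^{-B}.
$$

Here $2^{-B}\le n^{-2}\le h$ for large $n$. Therefore

$$
E\|\xi\|_*^2\le16h\sigma^2+C\sigma^22^{-B}\le C'\log n/(mh^2).
$$

By Markov's inequality, $\|\xi\|_*\le h_0I_h$, except with probability bounded by the second term in (S.3). Write $\|g\|=\|g\|_{\mathbb R}$, which equals $\|\hat g\|_*$. On this event, (S.7) gives

$$
\|g\|\ge cI_h,\qquad \|g-f_0fF\|_A\le\varepsilon_0\|g\|. \tag{S.11}
$$

From now on, we also condition on a $g$ satisfying (S.11).

*Step 5: the estimating function.* Define

$$
G(v)=E\Big\{\langle W-W',v^\circ\rangle\int\psi(s)\tilde q_W(s)\tilde q_{W'}(s)\tilde\eta(s+D)\,ds\Big\}.
$$

The inner integral is $\int gT_D$, with $a=\tilde q_W\tilde q_{W'}$. For this $a$, (S.10) holds with an extra factor $C\Lambda(W)\Lambda(W')$. The term $T_0$ contributes zero, because it is symmetric in $(W,W')$. By the same symmetry, the linear term contributes $\int g(u)F(u)\Gamma_u(v^\circ,\Delta)\,du$. Now (S.6), (S.10) and (S.11) give

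$$
\big|\|g\|^{-2}G(v)-\Gamma(v^\circ,\Delta)\big|\le\varepsilon_0\delta\|v\|_\Sigma,\qquad 
\Gamma=\|g\|^{-2}\int_A\frac{g(u)^2}{f_0(u)f(u)}\Gamma_u\,du. \tag{S.12}
$$

By (S.5), $c\|v\|_\Sigma^2\le\Gamma(v,v)\le C\|v\|_\Sigma^2$ for $v\perp\phi_1$.

To compare $\hat G$ with $G$, fix $v$ with $\|v\|_\Sigma=1$. Let $H_{12}$ be the summand of $\hat G(v)$ for two observations, labelled 1 and 2. Put $Z_i=1+|\langle W_i,v^\circ\rangle|$. When $H_{12}\ne0$, we have $|S_1-S_2|\le1/m$, and hence

$$
|\langle X_1-X_2,v\rangle-\langle W_1-W_2,v^\circ\rangle|\le C/m .
$$

The $L^1$ and $L^2$ norms of $\psi$ are at most $C\|g\|$. Integrating against the bounded Lipschitz densities $\tilde q_{W_i}$ gives

$$
|EH_{12}-G(v)|\le C\|g\|/m,\qquad EH_{12}^2\le Cm\|g\|^2,
$$

$$
|E(H_{12}\mid X_1,Y_1)|\le C|\psi(S_1)Y_1|Z_1,\qquad |E(H_{12}\mid X_2,Y_2)|\le C(K_{1/m}*|\psi|)(S_2)Z_2 .
$$

Both conditional expectations have second moments at most $C\|g\|^2$. The variance formula for second-order U-statistics therefore gives $E\{\hat G(v)-G(v)\}^2\le C\|g\|^2/m$.

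Sum this bound over a $\Sigma$-orthonormal basis of $V$, and apply Markov's inequality and (S.11). Except with probability bounded by the first term in (S.3), we have $|\hat G(v)-G(v)|\le h_0\delta\|g\|^2\|v\|_\Sigma$ for all $v\in V$.

*Step 6: descent.* On this event, let $v^*\in V$ satisfy $\langle v^*,v\rangle_\Sigma=\|g\|^{-2}\hat G(v)$ for all $v\in V$. By (S.12),

$$
|\langle v^*,v\rangle_\Sigma-\Gamma(v^\circ,\Delta)|\le\varepsilon_0\delta\|v\|_\Sigma,\qquad v\in V.
$$

In particular, $\|v^*\|_\Sigma\le C\delta$. The vector $w+t^*Q\theta_0$ belongs to $V$ and is within $2h_0\delta$ of $w$ in $\|\cdot\|_\Sigma$. Taking it as $v$ and using (S.4), we obtain

$$
\langle v^*,w\rangle_\Sigma\le-(t^*/t)\Gamma(\Delta,\Delta)+\varepsilon_0\delta^2\le-c\delta^2 .
$$

Finally, (2.5) and the comparison of norms give $\|\hat v\|_\Sigma\le1+h_0$ and $\langle\hat v,v^*\rangle_\Sigma\ge\|v^*\|_\Sigma/(1+h_0)$. Thus $\hat v$ is within $\varepsilon_0$ of $v^*/\|v^*\|_\Sigma$. For small $h_0$, this yields $\langle\hat v,w\rangle_\Sigma\le-c_1\delta$. ∎

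### S3. Proof of Theorem 1

Take $\tau=c_1/8$. Choose $h_0$ small enough for Lemma S1 and so that $h_0(1+2/\tau)\le1$. Then choose $p_0$ and $\mathcal G$ by Lemma 2, with $\delta=h_0^2$.

The conditions are unchanged if $(\theta_0,\eta)$ is replaced by $(-\theta_0,\eta(-\,\cdot))$. We may therefore choose the sign so that $\|\theta^{(0)}-\theta_0\|_\Sigma\le\delta_0$ with probability tending to one. By Lemma 1, we may also assume that the two norms on $V$ differ by a factor of at most $1+h_0$. For large $n$, all iterates belong to $V$. Step $k$ has $\Sigma$-length at most $2\tau\delta_k$, so

$$
\|\theta^{(k)}-\theta_0\|_\Sigma\le h_0^2(1+2/\tau)\le h_0\quad\text{for all }k .
$$

Lemma 1 then gives $\max_k|\langle\hat\mu-\mu,\theta^{(k)}\rangle|\le h_0$ with probability tending to one.

Suppose that $d(\theta^{(k)})\le\delta_k$. If $d(\theta^{(k)})<\delta_k/2$, then $d(\theta^{(k+1)})\le3\delta_k/4\le\delta_{k+1}$. Otherwise, the conclusion of Lemma S1 gives

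$$
d(\theta^{(k+1)})^2\le\|w+\tau\delta_k\hat v\|_\Sigma^2\le\delta_k^2(1-2\tau c_1+4\tau^2)\le\delta_{k+1}^2 .
$$

We now sum the failure probabilities. For $j=k_n-k$,

$$
m_k\asymp n/j^2,\qquad \delta_k\asymp r_n\rho^{-j},\qquad h_k\asymp r_n^\vartheta\rho^{-\vartheta j}.
$$

In all three cases, $nr_n^{2+\vartheta(2\gamma-2)}=p_n$ and $2+\vartheta(2\gamma-2)\ge1$. The first term in (S.3) is therefore at most $C'j^2\rho^j$. The second is at most $C'j^2/n$ in case (a), $C'j^2\rho^{2\vartheta j}$ in case (b), and $C'j^2\rho^j(\log n)/p_n$ in case (c). The sum over $M<j\le k_n$ is thus arbitrarily small when $M$, and then $n$, is large.

By Lemma 1 and (3.1), $\|Q\theta_0\|_\Sigma=O_p(r_n)$. For large $M$, the remaining hypothesis $\|Q\theta_0\|_\Sigma\le h_0\delta_k$ therefore holds for all $k\le k_n-M$ with probability close to one. Induction gives $d(\theta^{(k_n-M)})\le\delta_{k_n-M}$ with probability close to one. The last $M$ steps have total length at most $2\delta_{k_n-M}/\tau$. Hence $d(\theta^{(k_n)})=O_p(r_n)$.

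It remains to normalize. Since $\langle\theta^{(k_n)},\theta_0\rangle_\Sigma\ge1-h_0$, some positive multiple $\check\beta\in V$ of $\theta^{(k_n)}$ satisfies $\|\check\beta-\beta_0\|_\Sigma=O_p(r_n)$. By Lemma 1 and (3.1),

$$
\|\check\beta-\beta_0\|\le Cp^{\alpha_0/2}\|\check\beta-\beta_0+Q\beta_0\|_\Sigma+\|Q\beta_0\|=O_p(p^{\alpha_0/2}r_n).
$$

Using $\sum_jb_{0j}^2/\lambda_j\le C$ and $p_n^{\alpha_0}r_n\le1$, we also have

$$
\big|\|\check\beta\|^2-1\big|\le C\|\check\beta-\beta_0\|_\Sigma+\|\check\beta-\beta_0\|^2=O_p(r_n).
$$

Thus $\hat\beta=\check\beta/\|\check\beta\|$ has the two stated rates. The prediction error equals $\|\hat\beta-\beta_0\|_\Sigma^2+\langle\hat\mu-\mu,\hat\beta\rangle^2$, and the last term is $O_p(n^{-1})$. ∎

### S4. Proof of Corollary 1

*The link conditions.* Choose $J_0$ on which $\eta$ is not almost everywhere constant. There is a smooth function $\varphi$, supported in its interior, with $\int\eta\varphi'\ne0$. As $y\to0$,

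$$
y^{-1}\int\varphi\,\nabla_y\eta\to-2\int\eta\varphi' .
$$

Hence $\|\nabla_y\eta\|_{J_0}\ge cy$ for small $y$. Continuity of translation and linear growth give $\omega(0+)=0$. So case (a) applies.

A function $\eta_1$ of total variation $T$ satisfies $\|\eta_1(\cdot+y)-\eta_1\|_{\mathbb R}^2\le T^2|y|$. On the interval of length $y$ centered at a jump, $|\nabla_y\eta|$ is bounded below for small $y$. The links in the last assertion therefore fall under (c), with $\gamma=1/2$. In that case, $p_n^{\alpha_0}r_n^2$ equals (1.2).

*Condition (C3).* Under either (i) or (ii), $q_W$ is positive and continuous. Let $v\perp\phi_1$ and $\|v\|_\Sigma=1$. The Paley–Zygmund and Chebyshev inequalities give $P(1\le|\langle W-W',v\rangle|\le C)\ge2c$. Thus, for each $M$, there is $\kappa_M>0$, not depending on $v$, such that

$$
P\Big\{1\le|\langle W-W',v\rangle|\le C,\ \ \inf_{|u|\le M}\min(q_W(u),q_{W'}(u))\ge\kappa_M\Big\}\ge c. \tag{S.13}
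$$

This implies (C3). For Gaussian $X$, the density $q_W$ is normal with variance in $[b_{01}^2,1]$, and its mean is centered with variance at most one. The constants in (C2) and (C3) are then uniform over laws with $|b_{01}|$ bounded below.

*Condition (C4).* Under (i), the squared correlation of $U$ and $\langle X,\theta\rangle$ is $1-d(\theta)^2$. The Hermite expansion of $\eta$ gives

$$
E\{\eta(U)-\bar\eta(\langle X,\theta\rangle)\}^2\ge d(\theta)^2\operatorname{Var}\eta(U). \tag{S.14}
$$

Under (ii), rescale $\theta$ so that $v=\theta_0-\theta\perp\phi_1$. Then $\epsilon\le\|v\|_\Sigma\le C/\epsilon$. Put $D=\langle W,v\rangle$ and $D'=\langle W',v\rangle$, so that $\langle X-\mu,\theta\rangle=U-D$. Averaging over the two copies gives

$$
E\{\eta(U)-\bar\eta(U-D)\}^2\ge\frac14E\int\{\eta(s+D)-\eta(s+D')\}^2\min\{q_W(s+D),q_{W'}(s+D')\}\,ds .
$$

The link has no nonzero period. By continuity of translation and compactness, there is an $M$ for which $\|\eta(\cdot+y)-\eta\|_{[-M,M]}$ is bounded below on $\epsilon\le|y|\le C^2/\epsilon$. Applying (S.13) to $v/\|v\|_\Sigma$, with $M+C^2/\epsilon$ in place of $M$, proves (C4). The corollary now follows from Theorem 1. ∎

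### S5. Proof of Theorem 2

We use two standard facts; see Tsybakov (2009, Chapter 2). For $p\ge8$, the set $\{-1,1\}^p$ has a subset $\mathcal S$ of size at least $2^{p/8}$ with pairwise Hamming distances at least $p/8$. Also, if $M$ laws each have Kullback–Leibler divergence at most $k$ from a common law, every test between them has average error at least $1-(k+\log2)/\log M$.

*The hypotheses.* Fix an orthonormal basis $(\psi_j)$, and let $\Sigma_0=\sum_jj^{-\alpha_0}\psi_j\otimes\psi_j$. For a small constant $\kappa>0$ and $\sigma\in\mathcal S$, put

$$
\chi^2=\kappa p^{\alpha_0}r_n^2,\qquad z_\sigma=p^{-1/2}\sum_{j=1}^p\sigma_j\psi_{p+j},\qquad \beta_\sigma=\psi_1\cos\chi+z_\sigma\sin\chi .
$$

By (3.1), $\chi^2\le C\kappa r_n\to0$. Under $P_\sigma$, the slope is $\beta_\sigma$, the predictor is centered Gaussian with covariance $\Sigma_\sigma$, and $e$ is independent standard normal. The reference law $P_0$ has slope $\psi_1$ and covariance $\Sigma_0$. Let $H_0=\operatorname{span}(\psi_1,\psi_{p+1},\dots,\psi_{2p})$. The choice of $\Sigma_\sigma$ depends on which term attains the maximum in (3.1).

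*Regime I: $r_n^2=p_n^{-\nu}$.* Take $\Sigma_\sigma=\Sigma_0$. The coefficients of $\beta_\sigma$ with $p<j\le2p$ are at most $C\kappa^{1/2}p^{-\alpha_1}$ in absolute value, so (C1) holds.

*Regime II: $r_n^2=p_n^{1-2\alpha_0}/n$.* Let $O$ be the rotation through the angle $\chi$ in the plane of $\psi_1$ and $z_\sigma$. Take $\Sigma_\sigma=O\Sigma_0O^*$. Then $\beta_\sigma$ is the first eigenfunction, so (C1) holds for every $\alpha_1$. The laws of $X$ under $P_\sigma$ and $P_0$ differ only on $H_0$. Computed there, their divergence is

$$
\operatorname{tr}(O-\mathrm{Id})+\tfrac12\|\Sigma_0^{-1/2}(O-\mathrm{Id})\Sigma_0^{1/2}\|_{\rm HS}^2\le(2p)^{\alpha_0}\chi^2\le C\kappa p/n .
$$

In both regimes, the $n$ curves thus contribute at most $C\kappa p$ to the divergence.

*The change in the index.* Work under $P_\sigma$. Let $U$ be the standardized index, and put $D=\langle X,\psi_1\rangle-U$. Write $D=Z-aU$, with $Z$ independent of $U$.

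In Regime I, $\operatorname{Var}Z=1-(1-a)^2\le C\kappa r_n^2$ and $0\le a\le\operatorname{Var}Z$. In Regime II, $\operatorname{Var}Z=\sin^2\chi\,\|z_\sigma\|_{\Sigma_0}^2\asymp\kappa r_n^2$ and $a^2=(1-\cos\chi)^2\le C\kappa^2r_n^2$. For small $\kappa$, both regimes have $a^2\le\operatorname{Var}Z$. Consequently,

$$
ED^2\le C\kappa r_n^2,\qquad \operatorname{Var}(U\mid D)\ge1/2. \tag{S.15}
$$

*The responses in cases (a) and (c).* Fix a link as in the last part of the theorem. Examples are $u$ in case (a) and $\operatorname{sign}(u)\min(|u|^{\gamma-1/2},1)$ in case (c). By the Gaussian bounds in Section S4, the laws $P_\sigma$ belong to $\mathcal P$. By (S.15), $U$ has a bounded density given $D$. The responses therefore contribute

$$
\frac n2E\{\eta(U+D)-\eta(U)\}^2\le Cn(ED^2+E|D|^{2\gamma})\le C\kappa^\gamma nr_n^{2\gamma}\le C\kappa^{1/2}p .
$$

*The responses in case (b).* Under each hypothesis and under the reference law, draw the link from the prior

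$$
\eta(u)=\sum_{k\ge1}k^{-\gamma-1/2}\{\xi_k\cos(\pi ku/L_0)+\xi_k'\sin(\pi ku/L_0)\},
$$

with independent standard normal coefficients. This periodic process has a continuous version by Kolmogorov's criterion. Parseval's identity gives

$$
\|\nabla_y\eta\|_{J_0}^2=4L_0\sum_kk^{-2\gamma-1}(\xi_k^2+\xi_k'^2)\sin^2(\pi ky/L_0).
$$

By the strong law applied to dyadic blocks, this is almost surely of exact order $y^{2\gamma}$ as $y\to0$. Periodicity then gives $\omega(y)=O(y^\gamma)$. For small $c_0$ and large $C_0$, all the $P_\sigma$ therefore belong to $\mathcal P$ with prior probability at least $0.9$.

Reveal the coefficients with $k\le k_*=\lceil n^{1/(2\gamma+1)}\rceil$ to the statistician. Given these and the curves, the response vector is Gaussian. Its mean is the revealed part of the link evaluated at the indices. Its covariance is the identity plus the matrix with entries $\Phi(U_i-U_j)$, where

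$$
\Phi(y)=\sum_{k>k_*}k^{-2\gamma-1}\cos(\pi ky/L_0).
$$

Under the reference law, $U_i$ is replaced by $U_i+D_i$.

For covariance matrices $A,B\succeq\mathrm{Id}$, the divergence of $N(x,A)$ from $N(x',B)$ is at most $\frac12|x-x'|^2+\frac12\|A-B\|_{\rm HS}^2$. Indeed, the symmetrized covariance term is $\frac12\operatorname{tr}\{A^{-1}(B-A)B^{-1}(B-A)\}$.

The expected squared distance between the two means is at most

$$
Cn\,ED^2\sum_{k\le k_*}k^{1-2\gamma}\le Cnk_*^{2-2\gamma}ED^2 .
$$

The two covariance matrices have the same diagonal. Given $D_i$ and $D_j$, with $i\ne j$, the density of $U_i-U_j$ modulo $2L_0$ is bounded, by (S.15). Parseval's identity therefore bounds the expected squared distance between the matrices by

$$
Cn^2ED^2\sum_{k>k_*}k^{-4\gamma}\le Cn^2k_*^{1-4\gamma}ED^2 .
$$

Both $nk_*^{2-2\gamma}$ and $n^2k_*^{1-4\gamma}$ are of order $N$. The responses thus contribute at most $C\kappa Nr_n^2\le C\kappa p$.

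*Conclusion.* In every case, the total divergence from the reference law is at most $C\kappa^{1/2}p$. For small $\kappa$ and large $n$, every test of $\sigma\in\mathcal S$ has average error at least $3/4$.

Distinct hypotheses satisfy $\|\beta_\sigma\pm\beta_{\sigma'}\|^2\ge\frac12\sin^2\chi$. Let $\Pi$ be the projection onto $H_0$. Applying the testing bound to the nearest hypothesis shows that any estimator satisfies

$$
\min_\pm\|\Pi\tilde\beta\pm\beta_\sigma\|^2\ge\tfrac18\sin^2\chi
$$

with average probability at least $3/4$. In case (b), discarding links outside the class reduces this probability by at most $0.1$.

Finally, $H_0$ is invariant under $\Sigma_\sigma$, whose eigenvalues there are at least $(2p)^{-\alpha_0}$. Hence $\|v\|^2\ge\|\Pi v\|^2$ and $\|v\|_{\Sigma_\sigma}^2\ge(2p)^{-\alpha_0}\|\Pi v\|^2$ for all $v$. Since $\chi^2=\kappa p^{\alpha_0}r_n^2$, both lower bounds follow. ∎
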